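# On the computational cost of identification in path analysis models with one hidden variable

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how far graphical criteria for path analysis models with one hidden variable can be widened before identification ceases to yield a feasible estimator. We construct Gaussian models on $n$ observed variables that satisfy the odd-cycle criterion on the parent graph and are, at almost all parameter values, uniquely identified up to the sign of the hidden variable. In one family, every rational formula for a certain path coefficient has degree at least $2^{n/3-3}$. In a second, the hidden variable is marginalised over and the path coefficients are small independent normal variables. With high probability, polynomially many observations then suffice for estimation. Under the learning with errors hypothesis, however, no polynomial-time estimator recovers even the direction of the vector of effects of the hidden variable. Finally, if no node has more than $d$ parents, stably identified parameter values can be estimated in time $2^{O(d)}$ times a polynomial. Under the randomised exponential time hypothesis the exponent cannot be reduced to $o(d)$.

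*Some key words*: Computational lower bound; Directed acyclic graph; Identification; Latent variable; Learning with errors; Odd cycle.

## 1. INTRODUCTION

Graphical criteria for identification usually also show how to compute the parameters. Building on Stanghellini (1997) and Vicard (2000), Stanghellini & Wermuth (2005) identified path analysis models with one hidden variable from odd cycles in the complement of an induced covariance or concentration graph, and the cycles give explicit formulae. Half-trek criteria are constructive in the same sense (Foygel et al., 2012; Barber et al., 2022; Hochsprung et al., 2026). For a hidden source, Leung et al. (2016) showed that odd cycles in the complement of the parent graph itself suffice for generic finite identification. Their criterion is wider, but its proof uses a Jacobian and gives no formula.

In this paper we show that, under standard complexity hypotheses, efficient estimation is lost in this widening, even for models whose solution is unique and well conditioned. The loss occurs at typical parameter values. We also determine the worst-case cost of estimation up to the constant in the exponent.

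The closest lower bounds known to us allow many hidden variables. Dörfler et al. (2024) showed that it is hard to decide whether a given covariance matrix has a unique solution in a mixed graph. Tunçel et al. (2022) showed that factor analysis decompositions are NP-hard in general, but computable in polynomial time for a bounded number of factors. Here the graph is known, there is one hidden variable and uniqueness is guaranteed. Hollering et al. (2026) search for identifying formulae up to a prescribed degree; our first result shows that, with one hidden variable, the degree required can be exponential.

Two ideas are borrowed. The use of local reflections to encode a partition problem goes back to work on distance geometry (Saxe, 1979; Eren et al., 2004). Replacing a random matrix by an indistinguishable one that loses information is a method from cryptography (Goldwasser et al., 2010; Micciancio & Peikert, 2013). Lattice hypotheses have been applied to other statistical problems by Bruna et al. (2021) and Gupte et al. (2024).

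## 2. NOTATION AND KNOWN RESULTS

### 2·1. *Path analysis with one hidden variable*

Let the parent graph be a directed acyclic graph on a set $O$ of $n$ observed nodes and one hidden node $L$, ordered so that parents come first. The model is

$$Y_i=\sum_{j\in\mathrm{par}(i)}\alpha_{ij}Y_j+\varepsilon_i ,$$

with independent centred Gaussian residuals of positive variance and with $\mathrm{var}(Y_L)=1$. A parameter value is equivalent to the covariance matrix $\Sigma$ of all $n+1$ variables. Put $\lambda=\Sigma_{OL}$. The observations are independent $N(0,C)$ vectors, where $C=\Sigma_{OO}$ if we marginalise over $L$ and $C=\Sigma_{OO}-\lambda\lambda^{\rm T}$ if we condition on $L$. Thus $C$ and $\lambda$ determine $\Sigma$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

DEFINITION. *A parameter value is $\kappa$-stable if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and every parameter value $\Sigma'$ of the same model with $\|C'-C\|\le 1/\kappa$ satisfies*

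$$\min(\|\lambda'-\lambda\|,\|\lambda'+\lambda\|)\le\kappa\|C'-C\|.$$

In particular, a stable value is uniquely identified up to the sign of $Y_L$.

Given a directed acyclic graph $G$ on $O$, the *model of $G$* joins $L$ to every observed node. When marginalising we make $L$ a parent of all of them and put $s=1$. When conditioning we make $L$ a child of all of them and put $s=-1$. Let $A=I-(\alpha_{ij})_{i,j\in O}$, let $D$ be the diagonal matrix of residual variances of the observed variables, and let $\delta=A\lambda$ and $\Psi=A^{-1}DA^{-\rm T}$. Then

$$C=\Psi+s\lambda\lambda^{\rm T}=A^{-1}(D+s\delta\delta^{\rm T})A^{-\rm T}.\tag{1}$$

We take $(A,D,\delta)$ as the parameters, subject to $D+s\delta\delta^{\rm T}$ being positive definite. For $s=1$ we have $\delta_i=\alpha_{iL}$.

### 2·2. *The odd-cycle criteria*

Stanghellini & Wermuth (2005) call an undirected graph G-identifiable when each component of its complement has an odd cycle. For the model of $G$, their Theorems 1 and 3 require this of the covariance graph or of the concentration graph induced by $G$.

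In these cases the complement is connected. Indeed, the neighbours of the first node are pairwise adjacent in the covariance graph, as are those of the last node in the concentration graph. A component of the complement that avoids this node could therefore have no edge.

Along the edges of the complement we have, respectively,

$$C_{ij}=s\lambda_i\lambda_j,\qquad (C^{-1})_{ij}=-s\phi_i\phi_j/(1+s\lambda^{\rm T}\phi),$$

where $\phi=\Psi^{-1}\lambda$. Alternating products along odd walks of length $O(n)$ give the whole rank-one term, and hence $\Psi$ and $A$. The resulting formulae have degree polynomial in $n$. Relative errors add along the products. The formulae therefore give a polynomial-time estimator whenever the eigenvalues of $\Sigma$, the entries of $\lambda$ and $\phi$, and their reciprocals are bounded by a power of $n$.

For $s=1$, Leung et al. (2016, Theorem 1.3) proved that there are generically finitely many solutions as soon as $G$ itself, with directions ignored, is G-identifiable. We call this the odd-cycle criterion on the parent graph.

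### 2·3. *Computational hypotheses*

An estimator is a randomised algorithm that reads binary digits of the observations, and its running time includes this reading. The real-valued calculations in our reductions can be carried out to polynomially many digits, with negligible effect on the distribution of what is read. We suppress this rounding.

The *learning with errors hypothesis* concerns a prime $q$ bounded by a polynomial in $\ell$ and a secret $f$ uniform on $\mathbb Z_q^\ell$. A sample is $(a,f^{\rm T}a+e \bmod q)$, where $a$ is uniform on $\mathbb Z_q^\ell$ and $e$ is an independent $N(0,\ell)$ variable rounded to an integer. The hypothesis states that no randomised polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage. Regev (2009) derived it from the worst-case hardness, for quantum algorithms, of approximating lattice problems within polynomial factors.

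The *randomised exponential time hypothesis* states that, for some $c>0$, no randomised algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. We use two facts about 3-SAT formulae promised to have at most one solution. Their satisfiability cannot be decided in randomised polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986). Under the hypothesis just stated, it cannot be decided in time $2^{o(u)}$, where $u$ is the number of clauses; this combines Calabro et al. (2008) with the sparsification lemma of Impagliazzo et al. (2001).

Finally, consider a bounded number of polynomial inequalities of bounded degree, with rational coefficients, in $d$ real unknowns. Their solvability can be decided in time $2^{O(d)}$ times a polynomial in the input length (Renegar, 1992).

## 3. A FAMILY OF PARENT GRAPHS

Let $n=3k$ with $k\ge3$. Divide $O$ into consecutive triples $T_1,\dots,T_k$, and write $[l]$ for the first node of $T_l$. The graph $G(k,0)$ has all arrows from $T_h$ to $T_l$ for $h<l$, and none within a triple. For $1\le m\le k-2$, we obtain $G(k,m)$ by deleting the arrows

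$$[r]\to[k]\qquad(r=1,\dots,m).$$

Every node lies on a triangle of the complement, so all these graphs satisfy the odd-cycle criterion on the parent graph. We denote by $\beta$ the coefficient of the arrow $[k-1]\to[k]$.

Subscripts $h$ and $l$ will refer to triples, and subscripts $i$, $j$ and $[l]$ to nodes. Define

$$t_l=\Big(1+s\sum_{h<l}\delta_h^{\rm T}D_h^{-1}\delta_h\Big)^{-1},\qquad g_l=t_{l+1}D_l^{-1}\delta_l,\qquad H_l=D_l+st_l\delta_l\delta_l^{\rm T}.$$

With $H=\mathrm{diag}(H_1,\dots,H_k)$, the block Cholesky factorisation of $D+s\delta\delta^{\rm T}$ is $QHQ^{\rm T}$, where $Q$ is block lower triangular with identity diagonal blocks and

$$(Q^{-1})_{lh}=-st_l\delta_l\delta_h^{\rm T}D_h^{-1},\qquad Q_{lh}=s\delta_lg_h^{\rm T}\qquad(h<l).\tag{2}$$

The expressions for $Q^{-1}$ and $H$ follow by regressing each triple on its predecessors, using the Sherman–Morrison formula. They give $(Q^{-1}\delta)_l=t_l\delta_l$, and the expression for $Q$ then follows from $Q=(D+s\delta\delta^{\rm T})Q^{-\rm T}H^{-1}$. Putting $B=Q^{-1}A$, we obtain from (1)

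$$C=B^{-1}HB^{-\rm T}.\tag{3}$$

For $x\in\{-1,1\}^k$, let $\delta(x)$ have blocks $x_l\delta_l$. Let $Q(x)$ be the matrix $Q$ computed from $\delta(x)$, and let $A(x)=Q(x)B$.

LEMMA 1. *Let $(A,D,\delta)$ be a parameter value of the model of $G(k,0)$ such that no entry of $\delta$ vanishes. The parameter values of this model with the same $C$ are exactly $\{A(x),D,\delta(x)\}$, for $x\in\{-1,1\}^k$.*

*Proof.* The factorisation (3) is unique, so $C$ determines $B$ and $H$. Put $v_l=t_l^{1/2}\delta_l$. The three off-diagonal entries of $H_l=D_l+sv_lv_l^{\rm T}$ are nonzero, so they determine $v_l$ up to sign, and hence $D_l$. The recursion

$$t_1=1,\qquad t_{l+1}=t_l/(1+sv_l^{\rm T}D_l^{-1}v_l)\tag{4}$$

does not involve these signs. Thus each $\delta_l$ is determined up to sign, and $A=QB$ is determined once the signs are chosen. Conversely, a change of signs leaves $H$ unaltered and so reproduces (3). □

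Let $B_{hj}$ be the part of column $j$ of $B$ in the rows $T_h$, and put $M_{rh}=g_h^{\rm T}B_{h[r]}$. Then $M_{rh}=0$ for $h<r$, and $M_{rr}=g_{[r]}$. By (2), the entry of $A(x)$ at the $r$th deleted arrow and the value of $\beta$ are

$$e_r(x)=B_{[k][r]}+sx_k\delta_{[k]}\sum_{h<k}x_hM_{rh},\tag{5}$$

$$\beta(x)=-B_{[k][k-1]}-sx_kx_{k-1}\delta_{[k]}g_{[k-1]}.\tag{6}$$

A candidate $x$ belongs to the model of $G(k,m)$ exactly when $e_1(x)=\dots=e_m(x)=0$. If the original value $x=\mathbf 1$ belongs to it, then

$$e_r(x)=-2s\delta_{[k]}\sum_{h\in J}M_{rh},\qquad J=\{h<k:x_h\ne x_k\}.\tag{7}$$

LEMMA 2. *Let $K\ge2$. Suppose that a parameter value of the model of $G(k,m)$ satisfies the following conditions:*

(i) *the eigenvalues of $\Sigma$ lie in $(1/K,K)$;*

(ii) *$|\delta_i|>1/K$ for all $i$;*

(iii) *$\max_r|e_r(x)|>1/K$ for all $x\neq\pm\mathbf 1$.*

*Then this value, and every value in a neighbourhood of it, is $(nK)^c$-stable, where $c$ is an absolute constant.*

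*Proof.* The conditions are open, so it suffices to treat the value itself. Call a quantity moderate if it is bounded by a fixed power of $nK$.

The eigenvalues of $C$, $H$ and $D$ lie in $(1/K,K)$. So do the $t_l$, which are monotone between $1$ and $t_{k+1}=\{\mathrm{var}(Y_L\mid Y_O)\}^s$. By (3), $B$ and $B^{-1}$ have moderate norm. The entries of each $v_l$ and their reciprocals are moderate.

For $C'$ near $C$, repeat the calculation in the proof of Lemma 1, taking $v'_l$ near $v_l$. Compute $\log t'_l$ from (4) as a sum of at most $k$ terms. This gives the numbers $e'_r(x)$ and the vector $\Lambda(C')=B'^{-1}(t'_l\delta'_l)_{l\le k}$, which is the value of $\lambda'$ for the candidate $x=\mathbf1$.

The calculation has a bounded number of stages. Every matrix inverted, and every number subjected to a division, square root or logarithm, is moderate at $C$ together with its inverse. Hence $\Lambda$ and all the $e'_r(x)$ have moderate Lipschitz constants on a ball around $C$ whose radius has a moderate reciprocal.

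By (iii), after shrinking the radius by a moderate factor, every $x\ne\pm\mathbf1$ violates one of the equations $e'_r(x)=0$ throughout the ball. By Lemma 1, any parameter value with $C'$ in the ball has $\lambda'=\pm\Lambda(C')$. □

## 4. IDENTIFICATION AND THE DEGREE OF ITS FORMULAE

One deleted arrow is enough to remove the ambiguity in Lemma 1.

THEOREM 1. *The following statements hold both when marginalising and when conditioning.*

(i) *For $1\le m\le k-2$, almost every parameter value of the model of $G(k,m)$ is uniquely identified up to the sign of $Y_L$, and $A$ is almost everywhere a rational function of $C$.*

(ii) *Let $f_0$ and $f_1$ be polynomials with $f_0(C)\beta=f_1(C)$ almost everywhere in the model of $G(k,1)$. If $f_0(C)$ does not vanish identically on this model, then $f_0$ has degree at least $2^{k-3}$.*

*Proof.* For (i), assume that no entry of $\delta$ vanishes. Take $r=1$ and a nonempty $J$ in (7), with largest element $h$. If $h=1$, the sum equals $g_{[1]}\neq0$. Otherwise it is an affine function of the free parameter $A_{[h][1]}$, with slope $g_{[h]}\ne0$. Thus, almost everywhere, $e_1(x)\neq0$ for all $x\ne\pm\mathbf1$. This proves uniqueness.

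At such a point, put $w(x)=\prod_{y\neq\pm x}e_1(y)$. Only $w(\mathbf1)$ and $w(-\mathbf1)$ are nonzero, and they are equal, so

$$A=\sum_xw(x)A(x)\Big/\sum_xw(x).$$

By the proof of Lemma 1, each $\delta_l$ is a vector of rational functions of $C$ times one square root of a rational function. Both sums are polynomials in these $k$ roots and are unchanged when any root changes sign. They are therefore rational in $C$.

For (ii), the identity holds on the whole model by continuity. Hence $f_0(C)=0$ whenever $C$ arises from two parameter values with different $\beta$.

Choose a parameter value with $f_0(C)\neq0$ and no zero in $\delta$, and vary only the free entries in column $[1]$ of $A$. Then $M_{11}\neq0$ is fixed, while $(M_{12},\dots,M_{1,k-1})$ is a surjective affine function of those entries. The $2^{k-2}$ sets $J\subseteq\{1,\dots,k-1\}$ that contain $k-1$ thus define distinct hyperplanes $\sum_{h\in J}M_{1h}=0$. By (6) and (7), each point of these hyperplanes has a second solution with a different $\beta$, so $f_0(C)$ vanishes there.

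A general line through the chosen value meets the hyperplanes at $2^{k-2}$ distinct points. Along it, $A$ changes by a matrix of rank one and keeps determinant one. Hence $A^{-1}$ is affine, and $C$ is quadratic, in the parameter of the line. The restriction of $f_0(C)$ is a nonzero polynomial of degree at most $2\deg f_0$ with at least $2^{k-2}$ roots. □

For example, with $99$ observed variables every rational formula for $\beta$ in $G(33,1)$ has degree above $10^9$.

## 5. ESTIMATION AT TYPICAL PARAMETER VALUES

A bound on the degree does not exclude iterative or approximate methods, to which we now turn. In this section we marginalise over $L$. Fix $\gamma>0$ and let

$$k=\ell^2,\qquad n=3k,\qquad m=\lfloor\gamma^2n/\log n\rfloor,\qquad\ell\to\infty .$$

In the model of $G(k,m)$ take $D=I$. Draw all path coefficients, including the entries of $\delta$, independently from $N(0,\gamma^2/n)$. We measure the quality of an estimate $\hat\delta\ne0$ by

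$$\rho(\hat\delta,\delta)=|\hat\delta^{\rm T}\delta|/(\|\hat\delta\|\,\|\delta\|).$$

THEOREM 2. *For every sufficiently small $\gamma>0$ the following statements hold.*

(i) *There is a constant $c$ such that the parameter value is $n^c$-stable with probability tending to one.*

(ii) *Under the learning with errors hypothesis, every estimator that runs in time polynomial in $n$ satisfies*

$$\limsup E\{\rho(\hat\delta,\delta)\}\le(10\gamma)^{1/2}.$$

By (i) and Theorem 4 below, an estimator with unrestricted time attains any inverse-polynomial accuracy from polynomially many observations. Part (ii) applies however large the polynomial number of observations may be.

*Proof.* Let $\mathcal E$ be the event

$$\|A-I\|\le\tfrac12,\qquad\|\delta\|\le1,\qquad\min_i|\delta_i|\ge n^{-2}.$$

An $n\times n$ matrix with independent centred normal entries of variance at most $1/n$ has bounded norm with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Hence $\mathrm{pr}(\mathcal E)\to1$ for small $\gamma$. On $\mathcal E$ we have $\frac12\le t_l\le1$, $|g_i|\ge n^{-2}/2$ and $\|Q\|\le2$, and the eigenvalues of $\Sigma$ lie between positive constants.

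For (i), it remains to check condition (iii) of Lemma 2. Take a nonempty $J$ in (7), with largest element $h$. If $h\le m$, the sum for $r=h$ equals $g_{[h]}$, which is bounded below as required.

If $h>m$, condition on a value of $\delta$ allowed by $\mathcal E$ and on the rows of $A$ before $T_h$. The $m$ sums are then independent normal variables, with standard deviation $\gamma\|g_h\|/\surd n\ge n^{-3}$ for large $n$. With $a=\gamma^{-2}$, the probability that all are at most $n^{-3-a}$ in absolute value is at most $n^{-am}=e^{-n+o(n)}$. There are fewer than $2^{n/3}$ sets $J$, so Lemma 2 applies with $K=n^{6+a}$, with probability tending to one.

For (ii), let the estimator run in time $n^b$. We embed a given matrix in the low-order digits of the parameters. A uniform matrix leaves their distribution almost unchanged, whereas a matrix of learning with errors samples makes estimation of $\delta$ impossible.

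*Step* 1: *the embedding.* Write $\delta_l=x_l\delta^+_l$, where $\delta_l^+$ has positive first entry. Then $x$ is uniform on $\{-1,1\}^k$ and independent of $\delta^+$. From now on we use the notation of §3 with $\delta^+$ as the reference vector. Thus $g$ and $H$ are functions of $\delta^+$, and $A=Q(x)B$.

Let $A_*$ and $B_*$ list the entries of $A$ and $B$ at the arrows of $G(k,m)$. Given $\delta$, the map from $A_*$ to $B_*$ is affine and triangular, with determinant one. The entries of $B$ at the deleted arrows are fixed by (5):

$$B_{[k][r]}=-x_k\delta^+_{[k]}\sum_{h<k}x_hM_{rh}.\tag{8}$$

Let $U=(U_{rh})$ be a matrix with entries in $[0,1)$, indexed by $r\le m<h<k$, and put $R=n^5$. Draw a parameter value as above. For each pair $(r,h)$, alter the single entry $B_{[h][r]}$ so that $M_{rh}$ becomes

$$M'_{rh}=(\lfloor RM_{rh}\rfloor+U_{rh})/R .$$

The altered list $B'_*$ depends only on $(\delta^+,B_*,U)$. Complete it by (8) to a matrix $B'$. Then $\{Q(x)B',I,\delta\}$ is a parameter value of the model, with covariance matrix $C'$, say.

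Run the estimator on observations from $N(0,C')$, and accept with probability $\rho(\hat\delta,\delta)$. This is a polynomial-time test on $U$.

*Step* 2: *uniform $U$.* Suppose that the $U_{rh}$ are independent and uniform. Given $\delta$, the density of $B'_*$ is that of $B_*$ averaged over boxes, with sides $1/(Rg_{[h]})$ in the altered coordinates. On $\mathcal E$ these boxes have diameter at most $2n^{-2}$.

The log density of $B_*$ is $-n\|A_*\|^2/(2\gamma^2)$ plus a constant. On a box that meets $\mathcal E$, it varies by $O(n^{-1/2})$, because $\|Q(x)\|\le2$ and $\|A_*\|\le\surd n$. The original and altered parameter values therefore have distributions at total variation distance $o(1)$. The test accepts with probability $E\{\rho(\hat\delta,\delta)\}+o(1)$, where the expectation is that in the theorem.

*Step* 3: *structured $U$.* Take a prime $q$ between $n^{b+3}$ and $2n^{b+3}$, and suppose that

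$$U=FS/q+N \pmod 1.\tag{9}$$

Here $F$ and $S$ are uniform matrices over $\mathbb Z_q$, of sizes $m\times\ell$ and $\ell\times(k-m-1)$. Each entry of $qN$ is a rounded $N(0,\ell)$ variable plus a uniform variable on $[0,1)$, and all these quantities are independent. With probability tending to one, every entry of $N$ is at most $n/q$ in absolute value.

Put $\tilde x=(x_{m+1},\dots,x_{k-1})^{\rm T}$ and

$$Z_r=\sum_{m<h<k}x_h(RM'_{rh}-N_{rh}).$$

Then $Z\equiv FS\tilde x/q \pmod 1$, so, given $F$, the fractional parts of $Z$ depend only on $S\tilde x \bmod q$. Reset $Z_r$ to zero if $|Z_r|>n^7$. The probability of any reset tends to zero. Given $F$, the vector $Z$ now has at most $q^\ell(2n^7+2)^m$ possible values.

Define $B^\circ$ like $B'$, but with $Z_r/R$ in place of $\sum_{m<h<k}x_hM'_{rh}$ in (8). Let $C^\circ$ be the corresponding matrix (3). The matrices $B^\circ$ and $B'$ differ only in regression coefficients of the last triple on earlier ones, and $H-I$ is positive semidefinite. The Kullback–Leibler divergence of $N(0,C')$ from $N(0,C^\circ)$ is therefore at most

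$$\tfrac12\|C'\|\,\|B^\circ-B'\|_F^2=O(n^5/q^2),$$

outside an event of probability $o(1)$. At most $n^b$ observations are read. By Pinsker's inequality we may draw them from $N(0,C^\circ)$, changing the acceptance probability by $o(1)$.

*Step* 4: *the information left in $C^\circ$.* The matrix $C^\circ$ is a function of

$$\mathcal V=(\delta^+,B_*,F,S,N,Z,x_1,\dots,x_m,x_k).$$

Write $\mathcal I$ for mutual information. We bound $\mathcal I(x;B_*\mid\delta^+)$ by the mean divergence of the law of $B_*$ given $\delta$ from one fixed law, that of $A_*$. Since the map between them has determinant one,

$$\mathcal I(x;B_*\mid\delta^+)\le\frac n{2\gamma^2}E(\|B_*\|^2-\|A_*\|^2)=\frac n{2\gamma^2}E\|B_*-A_*\|^2 .$$

The equality holds because $B_{ij}-A_{ij}$ involves only $\delta$ and the rows of $A$ in earlier triples.

Now $B-A=\{Q(x)^{-1}-I\}A$, and $\|Q(x)^{-1}-I\|_F\le\|\delta\|^2$ by (2). Also $A$ is independent of $\delta$, $\|E(AA^{\rm T})\|\le2$ and $E\|\delta\|^4\le3\gamma^4$. The information is thus at most $3\gamma^2n$.

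The matrices $F$, $S$ and $N$ are independent of $(x,\delta^+,B_*)$. Counting the possible values of the remaining components of $\mathcal V$ gives

$$\mathcal I(x;\mathcal V)\le3\gamma^2n+\ell\log q+m\log(2n^7+2)+(m+1)\log2=10\gamma^2n+o(n).$$

Normalise $\hat\delta$ to unit length. It is conditionally independent of $x$ given $\mathcal V$. Let $\mathcal W$ consist of $\mathcal V$, $\hat\delta$ and the sign of $\hat\delta^{\rm T}\delta$, which adds at most $\log2$ to the information. Put $\mu_l=E(x_l\mid\mathcal W)$. Pinsker's inequality and the independence of the $x_l$ give

$$\sum_lE(\mu_l^2)\le2\sum_l\mathcal I(x_l;\mathcal W)\le2\,\mathcal I(x;\mathcal W)\le20\gamma^2n+o(n).$$

Since $E(\delta_l\mid\mathcal W)=\mu_l\delta_l^+$ and $\sum_lE\|\delta_l\|^4=5\gamma^4/n$, the Cauchy–Schwarz inequality yields

$$E|\hat\delta^{\rm T}\delta|\le E\|E(\delta\mid\mathcal W)\|\le\Big\{\sum_lE\|\delta_l\|^4\sum_lE(\mu_l^2)\Big\}^{1/4}\le\gamma(10\gamma)^{1/2}+o(1).$$

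As $\|\delta\|\to\gamma$ in probability, the test accepts a matrix (9) with probability at most $(10\gamma)^{1/2}+o(1)$.

*Step* 5: *conclusion.* Given a matrix over $\mathbb Z_q$, add independent uniform variables on $[0,1)$ to its entries and divide by $q$. A uniform matrix gives the $U$ of Step 2. A matrix whose rows are learning with errors responses, with independent secrets and the columns of $S$ as common vectors $a$, gives (9).

If (ii) failed, the test would distinguish these cases with constant advantage for infinitely many $\ell$. Exchange the rows one at a time, simulating the other rows from $S$. This gives a distinguisher for a single secret with advantage of order $1/m$, contrary to the hypothesis. □

Under the same distribution of coefficients, each of $\lambda_i$ and $\phi_i=(A^{\rm T}\delta)_i$ equals $\delta_i$ plus a term independent of $\delta_i$. All therefore exceed $n^{-2}$ in absolute value with probability tending to one. By §2·2, any graph that meets the covariance or concentration criterion then has a polynomial-time estimator with $E(\rho)\to1$. Theorem 2 thus separates those criteria from the criterion on the parent graph.

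## 6. ESTIMATION IN THE WORST CASE

At worst-case parameter values the lower bound is exponential. It applies to the sign of a single coefficient and to both types of hidden variable.

THEOREM 3. *There is an absolute constant $c$ with the following property, both when marginalising and when conditioning. Suppose that, for each $p\geq2$, an estimator finds the sign of $\beta$ in the model of $G(3p,2p)$ with probability at least $2/3$, at almost every $n^c$-stable parameter value with $|\beta|>1/30$. Then it does not run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under the randomised exponential time hypothesis it does not run in time $2^{o(n)}$.*

*Proof.* Take a 3-SAT formula with $u$ clauses and at most one solution. Represent its variables by signs, negation by a change of sign, and truth by agreement with a further sign $z_0$. For a clause with literals $a_1,a_2,a_3$, introduce a sign $y$ and require each of

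$$a_1+a_2-y,\qquad a_1+z_0-y,\qquad a_2+z_0-y,\qquad y+a_3-z_0$$

to be $\pm1$. The first three conditions say that $y$ is the majority of $a_1$, $a_2$ and $z_0$, that is, the disjunction of $a_1$ and $a_2$. The fourth then says that the clause holds.

Give each of the $p=12u$ occurrences its own copy of the variable. Link successive copies $z$ and $z'$ by $2z-z'=\pm1$, which forces equality. Add vacuous conditions $z=\pm1$, at most two for each copy, until there are $m=2p$ conditions.

We obtain an integer matrix $W$ with absolute row sums at most three and absolute column sums at most six. The system $Wz\in\{-1,1\}^m$ has exactly two solutions $\pm z$ in signs if the formula is satisfiable, and none otherwise. Index the columns of $W$ by $m+1,\dots,k$, where $k=3p$.

Take $D=I$. Let $\delta_i=1/4$ in the last two triples and $\delta_i=1/(2\surd n)$ elsewhere. Then $\|\delta\|^2\le5/8$ and $8/13\le t_l\le8/3$. Let $B$ agree with the identity matrix except that, for $r\le m$,

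$$B_{[h][r]}=-W_{rh}\,g_{[r]}/g_{[h]}\quad(m<h<k),\qquad B_{[k][r]}=-sW_{rk}\,\delta_{[k]}g_{[r]} .$$

Define $C$ by (3). This matrix is computed without solving the formula, and (5) becomes

$$e_r(x)=sx_k\delta_{[k]}g_{[r]}\Big(x_r-\sum_{h>m}W_{rh}x_h\Big).$$

If the formula is satisfiable, $C$ therefore belongs to the model of $G(k,m)$, with solutions $x=\pm(Wz,z)$. For any other $x$, one of the brackets is a nonzero integer, so $\max_r|e_r(x)|$ is at least a constant times $n^{-1/2}$.

The norm of $B-I$ is bounded and $(B-I)^2=0$, so the eigenvalues of $C$ lie between positive constants. So do those of $\Sigma$, because $\lambda^{\rm T}C^{-1}\lambda=s(1-t_{k+1})$ is bounded, and for $s=1$ is bounded away from one. Lemma 2 applies at the solution with $K=O(\surd n)$. By (6),

$$\beta=-sz_{k-1}z_k\,t_k/16,\qquad|\beta|\ge1/26 .$$

The estimator thus succeeds at almost every point of a neighbourhood of the solution. Its success probability is continuous in the parameters, so it succeeds at the solution too.

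Simulating observations and taking a majority over repeated runs reveals $z_{k-1}z_k$. Permuting the columns of $W$ reveals all other products, and hence $\pm z$. We declare the formula satisfiable only if the vector found solves the system. Since $n=108u$, the facts in §2·3 complete the proof. □

The exponent in Theorem 3 has the right order. In the next result the hidden node may have any position in the graph.

THEOREM 4. *Consider a parent graph with one hidden node, marginalised over or conditioned on, in which no node has more than $d$ parents. Given the graph, $\kappa\ge2$ and $0<\eta<1$, there is an estimator that uses $(n\kappa/\eta)^{O(1)}$ observations and time $2^{O(d)}(n\kappa/\eta)^{O(1)}$ and has the following property. At every $\kappa$-stable parameter value, with probability at least $2/3$, it returns all path coefficients within $\eta$, up to the sign of $Y_L$.*

*Proof.* Let $\tau=\eta/(n\kappa)^c$ for a large constant $c$. Call a quantity moderate if it is bounded by a power of $n\kappa$ not depending on $c$, and small if it is at most a moderate multiple of $\tau$. With the stated sample size, the rounded sample covariance matrix satisfies $\|\hat C-C\|\le\tau^2$ with probability at least $2/3$.

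Let $\bar A$ be the unit triangular coefficient matrix of all $n+1$ equations. Both $\bar A$ and its inverse have norm at most $\kappa$, since $\bar A\Sigma\bar A^{\rm T}$ is diagonal with entries in $[1/\kappa,\kappa]$.

*Step* 1: *reduction of dimension.* We list at most $n+1$ subspaces, of dimension at most $d+1$, one of which is at small distance from $\lambda$.

When conditioning, stability forces $L$ to have no child, since the coefficient of an arrow leaving $L$ affects $\lambda$ but not $C$. The equation for $Y_L$ then gives

$$\lambda\,\mathrm{var}(Y_L\mid Y_O)=\sum_{j\in\mathrm{par}(L)}\alpha_{Lj}C_{Oj}.$$

The columns of $\hat C$ indexed by $\mathrm{par}(L)$ therefore span a suitable subspace.

When marginalising, suppose first that every $|\alpha_{iL}|<\tau$. Setting all coefficients of arrows at $L$ to zero, while keeping $\mathrm{var}(Y_L)=1$, changes $C$ by a small amount and gives $\lambda'=0$. By stability $\lambda$ is small, and the zero subspace serves.

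Otherwise let $i$ be the last node with $|\alpha_{iL}|\ge\tau$, and write $P_j=\mathrm{par}(j)\cap O$. For observed nodes $j$,

$$\alpha_{iL}\lambda_j=C_{ji}-\sum_{j'\in P_i}\alpha_{ij'}C_{jj'}\quad(j<i),\qquad\lambda_j=\alpha_{jL}+\sum_{j'\in P_j}\alpha_{jj'}\lambda_{j'}\quad(j>i).$$

Consider the vectors $z$ whose part before $i$ is a combination of the corresponding parts of the columns $\{i\}\cup P_i$ of $\hat C$, whose entry $z_i$ is arbitrary, and which satisfy

$$z_j=\hat C_{jP_j}\hat C_{P_jP_j}^{-1}z_{P_j}\qquad(j>i).$$

The first identity approximates the early part of $\lambda$ with small error, since errors of size $\tau^2$ are divided by $|\alpha_{iL}|\ge\tau$. For $j>i$, the displayed regression coefficients differ from the $\alpha_{jj'}$ by small amounts, because $|\alpha_{jL}|<\tau$. The triangular system for the late part is thus a small perturbation of a trailing block of $\bar A$, whose inverse has norm at most $\kappa$. Hence $\lambda$ is at small distance from this subspace. We list one such subspace for each child $i$ of $L$.

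*Step* 2: *search.* Let $\Sigma(z)$ be the full matrix obtained by using $(\hat C,z)$ in place of $(C,\lambda)$. Require $z^{\rm T}\hat C^{-1}z\le1-1/(2\kappa)$ when marginalising, and $\|z\|^2\le2\kappa$ when conditioning. Then $\Sigma(z)$ is positive definite, and it and its inverse have moderate norm.

For each node $i$, with $P=\mathrm{par}(i)$, and each earlier node $j\notin P$, put

$$f_{ij}(z)=\det\Sigma(z)_{\{i\}\cup P,\{j\}\cup P}\big/\det\hat C_{P\cap O,P\cap O}.$$

This polynomial has degree at most two, since $z$ enters $\Sigma(z)$ through one row and column, or through one term of rank one. Up to sign, it equals the partial covariance of $i$ and $j$ given $P$, multiplied by $\det\Sigma(z)_{PP}/\det\hat C_{P\cap O,P\cap O}$. This factor is one, a conditional variance of $Y_L$, or $1+z_P^{\rm T}\hat C_{PP}^{-1}z_P$. It is therefore moderate, as is its reciprocal.

Require also that $\sum f_{ij}(z)^2$ be at most the square of a small threshold. Choose the threshold so that the point near $\lambda$ from Step 1 is feasible. On each listed subspace we have two inequalities of degree at most four in at most $d+1$ unknowns, which can be tested as in §2·3.

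A ball in this dimension is covered by $2^{O(d)}$ balls of half its radius. Adding a ball as a third inequality, and halving polynomially many times, locates a point $\hat z$ within $\tau$ of a feasible $z$ in the stated time.

*Step* 3: *accuracy.* Regress each variable on its parents under $\Sigma(z)$, obtaining a unit triangular matrix $\bar A'$. The matrix $\bar A'\Sigma(z)\bar A'^{\rm T}$ has small off-diagonal entries, and its diagonal entries have moderate reciprocals. In particular $\bar A'^{-1}$ has moderate norm.

Deleting the off-diagonal entries, and rescaling $Y_L$ to unit variance, therefore gives a parameter value of the model at small distance from $\Sigma(z)$. Its observable covariance matrix is at small distance from $C$. By stability, $\hat z$ is at small distance from $\lambda$ or $-\lambda$. For large enough $c$, the regression coefficients computed from $\Sigma(\hat z)$ have the required accuracy. □

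Estimation of stable values thus takes polynomial time when $d=O(\log n)$. Since $d\le n$, Theorem 3 shows that $2^{O(d)}$ cannot be replaced by $2^{o(d)}$ under the randomised exponential time hypothesis.

## 7. SOME IMPLICATIONS

Models of this kind are commonly fitted by the EM algorithm. Consider the setting of Theorem 2, with $(10\gamma)^{1/2}<1/2$ and a sufficiently large polynomial sample size. A parameter value whose likelihood is at least that of the true value has a covariance matrix no further from $\hat C$, in Kullback–Leibler divergence, than $C$ is. By stability it is close to the true value, up to the sign of $Y_L$. Under the learning with errors hypothesis, no polynomial-time procedure finds such a value with probability one half for large $n$. This includes EM with polynomially many iterations and restarts.

Stanghellini & Wermuth (2005, §7) obtain identification by measuring an auxiliary child of the hidden variable. The same device has a second use. Add to $G(k,m)$ one observed node whose only neighbour is $L$, and draw its coefficient like the others. In the complement of the induced covariance graph, this node is adjacent to all the others and $T_1$ is a triangle, so §2·2 applies. The model was already uniquely and stably identified with high probability, but one further measurement makes it estimable in polynomial time.

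## 8. DISCUSSION

Theorems 1, 2(i) and 4 are unconditional. The bounds on running time in Theorems 2(ii) and 3 rest on the hypotheses stated with them. Subject to the first of these, no identification criterion that includes the graphs of Theorem 2 can be accompanied by an efficient estimator, even one required to work only for most parameter values.

The graphs used here are dense, and Theorem 4 shows that large parent sets are unavoidable in any such example. We have not tried to reduce the exponent of the sample size in Theorem 2, which is large, and we have proved that theorem only for marginalisation. Our construction also relies on the complement of the parent graph having many components. We do not know whether typical parameter values can be hard to estimate when this complement is connected and contains an odd cycle.
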